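# Tight Certified Radii for Invariance-Aware Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariances of a classifier can strengthen its randomized smoothing certificate. Schuchardt and Günnemann derived the best such certificate for translations and for rotations in two and three dimensions. For rotations, however, it is evaluated by sampling, one perturbation at a time, and the best certifiable radius has remained unknown. We optimize over classifier and perturbation jointly. First, we determine the tight radius for planar rotations and roto-translations exactly, for every input and noise level: the worst classifier is a cylinder and the worst perturbation is an outward scaling. Then, we derive a closed-form certificate for arbitrary compact orthogonal groups, covering rotations in any dimension, reflections and permutations, with or without translations. At inputs without symmetries, it is optimal up to relative error $O(\sigma^3)$, where $\sigma$ is the noise level. The optimal gain over the orbit-based radius is the factor $1+\sigma^2K^2/4+O(\sigma^3)$, for an explicit curvature $K$.

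## 1 Introduction

A robustness guarantee has to hold for every perturbation that an adversary may choose. Gaussian randomized smoothing provides such a guarantee. If a classifier makes a prediction with probability $p>1/2$ under noise of standard deviation $\sigma$, its majority vote is constant within radius $\sigma\Phi^{-1}(p)$ [2].

Schuchardt and Günnemann [1] showed how to exploit invariances in this setting. Their *orbit-based* certificate keeps the radius $\sigma\Phi^{-1}(p)$ and moves the certified ball around with the group. Their main result [1, Theorem 3] is a *tight* certificate, which identifies the worst invariant classifier for a given perturbed input. It covers translations, as well as rotations and roto-translations in dimensions $2$ and $3$. For rotations it is strictly stronger than the orbit-based certificate, but it does not tell us which perturbation is most harmful.

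This leads to our question: *What is the largest radius that can be certified from a prediction probability and a model's invariances?*

Our main contributions are

- the exact solution, for $SO(2)$ and $SE(2)$, of the problem from [1, Theorem 3] with an additional minimization over all perturbations in a ball (Theorem 1),
- a closed-form certificate for every compact orthogonal group, with a proof of its second-order optimality (Theorem 2), which strictly improves the orbit-based radius for rotations in every dimension $D\ge2$ (Corollary 1),
- a characterization of the groups that enlarge the radius, and an upper bound on the gain (Theorem 3).

None of our certificates requires sampling beyond the usual estimate of $p$.

## 2 Related work

**Invariance and certification.** The closest work is [1]. Its orbit-based approach was extended to equivariant tasks and other smoothing distributions in [3], by a reduction to ordinary certificates. To our knowledge, no larger radius than $\sigma\Phi^{-1}(p)$ has been derived from invariance.

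**Invariant tests.** Averaging likelihoods over a group to obtain optimal invariant tests is classical [4, 5]. The loss of Fisher information under such reductions is studied in [6]. Our Proposition 1 is an instance of the classical theory, and we include it only as a tool.

**Gradients and curvature.** Salman et al. [7] obtain the black-box radius by integrating a gradient bound, in the tradition of Bakry and Ledoux [8]. We follow this scheme with stronger bounds. Other work improves certificates through estimated derivatives [9, 10], or shows that curved decision boundaries make the black-box radius loose [11]. Relating a deficit in the Gaussian barycenter of a set to its second moments is an idea used by Eldan [12]. Our Lemma 2 is an estimate of this type with a sharp leading constant, in which invariance supplies the second moments.

**Gaussian measures of symmetric sets.** Cylinders arise as candidate extremizers for dilations of convex circle-invariant sets [13], and shifts of symmetric convex sets are bounded in [14]. Our sets need not be convex. Our planar proof uses two standard techniques: Ornstein–Uhlenbeck interpolation with Stein kernels [15], and Riccati comparison for Bessel ratios [16].

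## 3 Background

### 3.1 Randomized smoothing

Let $\mathbb V\ne\{0\}$ be a Euclidean space, such as the space $\mathbb R^{N\times D}$ of point clouds with the Frobenius norm. Let $\mu_X=\mathcal N(X,\sigma^2I)$. The smoothed classifier returns the most likely label of a base classifier under $\mu_X$. Let $C$ be the Borel set on which the base classifier outputs the clean prediction $y^*$. The prediction is preserved at $X'$ if $\mu_{X'}(C)>1/2$.

Throughout, we assume $\mu_X(C)\ge p$ with $p\in(1/2,1)$, so $p$ may be a lower confidence bound. We write $\varphi,\Phi$ for the standard normal density and CDF, and set
$$z=\Phi^{-1}(p).$$
The black-box certificate [2] states that $\mu_{X'}(C)\ge\Phi(z-\|X'-X\|/\sigma)$. By the Neyman–Pearson lemma, equality for $X'\neq X$ requires $C$ to be a half-space with normal $X'-X$, up to a null set.

### 3.2 Group invariance

Let $\mathbb T$ be a compact group of orthogonal maps of $\mathbb V$. We write $\eta$ for its Haar probability measure and $\mathfrak t$ for its Lie algebra, which consists of skew-symmetric maps. If the base classifier is invariant, then $tC=C$ for all $t\in\mathbb T$. The smooth function $X\mapsto\mu_X(C)$ is then invariant too. On point clouds, $SO(D)$ and $O(D)$ act on each row, and $S(N)$ permutes the rows.

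## 4 Problem setting

The tight certificate for one perturbed input and the **tight certified radius** are
$$\underline p(X')=\inf\{\mu_{X'}(C): C\text{ invariant},\ \mu_X(C)\ge p\},\qquad r^*=\inf\{\|X'-X\|:\underline p(X')\le\tfrac12\}.$$
Since $\underline p$ is invariant, the radius certifies every $X'$ with $\min_t\|tX'-X\|<r^*$. The orbit-based certificate is this statement with $\sigma z$ in place of $r^*$.

**Translations.** As in [1], translations can be removed by centering. Let $N\geq2$, and let $\Pi$ subtract the mean row of a point cloud. This orthogonal projection commutes with any $\mathbb T\subseteq S(N)\times O(D)$. The sets invariant under both $\mathbb T$ and all translations are exactly the sets $\Pi^{-1}(C)$ with $\mathbb T$-invariant $C$. Moreover, $\mu_X(\Pi^{-1}C)=\mu_{\Pi X}(C)$, and $\Pi$ maps balls onto balls of the same radius.

All results below therefore apply to $SE(D)$, $E(D)$ and their products with $S(N)$, after replacing $X$ by $\Pi X$ and $\mathbb V$ by the centered clouds. Under $O(D)$, this space is isomorphic to $\mathbb R^{(N-1)\times D}$.

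## 5 Certificates for individual perturbations

We first record that the certificate for a single perturbation needs no restriction on the compact group or the dimension (proof in Appendix A).

**Proposition 1.** *Let $\beta_X(Z)=\int_{\mathbb T}\exp(\langle tZ,X\rangle/\sigma^2)\,d\eta(t)$. If $X'\in\mathbb TX$, then $\underline p(X')=p$. Otherwise, $\underline p(X')$ is attained by $C=\{\beta_{X'}/\beta_X\le\kappa\}$, with $\kappa$ chosen such that $\mu_X(C)=p$.*

Both the set and its threshold depend on $X'$, which makes this expression hard to minimize over a ball.

## 6 Tight certified radii

### 6.1 Certification methodology

We instead work infinitesimally. For $\sigma=1$, a Borel set $B$ and standard normal $W$, the function $q(X)=\mu_X(B)$ satisfies
$$\nabla q=\mathbf E[1_B(X+W)\,W],\qquad\nabla^2q=\mathbf E[1_B(X+W)(WW^T-I)].\tag{1}$$
We bound $\|\nabla q\|$ over all invariant sets $B$ of given probability, and then integrate along the segment from $X$ to $X'$. General $\sigma$ follows by rescaling.

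### 6.2 Rotation invariance in 2D

Let $\mathcal I_j$ denote the modified Bessel functions of the first kind, and define
$$F_a(b)=\int_0^b\rho\, e^{-(\rho^2+a^2)/2}\,\mathcal I_0(a\rho)\,d\rho,\qquad J_a(b)=b\,e^{-(a^2+b^2)/2}\,\mathcal I_1(ab).$$
Thus $F_a$ is the Rice CDF: $F_a(b)$ is the probability that a planar normal vector with identity covariance and mean $(a,0)$ has norm at most $b$. Let $\mathcal J(a,q)=J_a(F_a^{-1}(1-q))$. The key step is the following sharp inequality (proof in Appendix B).

**Lemma 1.** *Let $\sigma=1$ and let $B\subseteq\mathbb R^{N\times2}$ be $SO(2)$-invariant. If $q(X)=\mu_X(B)\in(0,1/2]$, then*
$$\|\nabla q(X)\|\le\mathcal J(\|X\|,q(X)).$$

One set attains this bound along an entire ray, so integration loses nothing (proof in Appendix C).

**Theorem 1.** *Let $\mathbb T=SO(2)$, $X\in\mathbb R^{N\times2}$ and $a=\|X\|/\sigma$. Define $b$ and $a^*$ by*
$$F_a(b)=p,\qquad F_{a^*}(b)=\tfrac12 .$$
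*Then $r^*=\sigma(a^*-a)$. Moreover, for every $0\le r\le r^*$,*
$$\min_{\|X'-X\|\le r}\underline p(X')=F_{a+r/\sigma}(b).$$
*Identify $\mathbb R^{N\times2}$ with $\mathbb C^N$ and write $X=\|X\|E$ with $\|E\|=1$. The minimum is attained by $X'=X+rE$ and the cylinder $C=\{Z:|E^*Z|\le\sigma b\}$.*

**Certificate parameters.** The value $r^*/\sigma$ depends only on $p$ and $\|X\|/\sigma$. Computing it takes two inversions of monotone scalar functions.

**Comparison to prior certificates.** For $X=0$ and $p=0.8$, we obtain $r^*\approx1.46\sigma$, whereas $\sigma z\approx0.84\sigma$. This agrees with the value $0.73$ measured in [1] for scaling attacks at $\sigma=0.5$ and $\|X\|=0.01$. Theorem 1 shows that the exact limit for this one attack is a radius against *all* attacks.

The gain can be arbitrarily large. Since $F_a(b)$ is smooth in $a^2$, at $X=0$ the radius is at least of order $\sigma\sqrt{p-1/2}$ as $p\downarrow1/2$, while $\sigma z$ is of order $\sigma(p-1/2)$.

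For even $D$, the group $SO(D)$ contains the unit scalars acting on $\mathbb C^{ND/2}$. The radius from Theorem 1 is therefore also a valid certificate in every even dimension.

### 6.3 Arbitrary groups

Let $q$ be smooth and invariant. Differentiating $q(tX)=q(X)$ and $\nabla q(tX)=t\nabla q(X)$ in $t$ gives
$$\langle\nabla q,\xi X\rangle=0,\qquad(\nabla^2q)\,\xi X=\xi\nabla q\qquad(\xi\in\mathfrak t).\tag{2}$$
Invariance can thus force level sets to bend. We measure the least amount of bending that (2) permits.

**Definition 1 (Forced curvature).** *Call a unit vector $V$ and a symmetric operator $H$ admissible at $X$ if $\langle V,\xi X\rangle=0$ and $H\xi X=\xi V$ for all $\xi\in\mathfrak t$. Let $K(X)$ be the infimum of $\|H\|_F$ over admissible pairs, with $\inf\emptyset=\infty$.*

**Lemma 2.** *Let $\sigma=1$, let $B$ be invariant, and suppose $q(X)=\mu_X(B)=\Phi(-x)$ with $x>0$. For every finite $k\in[0,K(X)]$,*
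$$\|\nabla q(X)\|\le\varphi(x)\Big(1+\frac{k^2}{4+4kx+k^2}\Big)^{-1}.$$

This yields our second main result (proofs in Appendix D).

**Theorem 2.** *Let $\mathbb T$ be any compact group of orthogonal maps.*

*(a) Let $0\le k<\infty$ satisfy $K(X')\ge k$ whenever $\|X'-X\|\le2\sigma z$, and set*
$$\gamma=\frac{\sigma^2k^2}{4+4\sigma kz+\sigma^2k^2}.$$
*Then $r^*\ge(1+\gamma)\sigma z$. For all $X'$ with $\|X'-X\|\le(1+\gamma)\sigma z$,*
$$\underline p(X')\ge\Phi\Big(z-\frac{\|X'-X\|}{(1+\gamma)\sigma}\Big).$$

*(b) Suppose that only the identity of $\mathbb T$ fixes $X$. Then, as $\sigma\to0$ with $\mathbb T,X,p$ fixed,*
$$r^*=\sigma z\Big(1+\frac{\sigma^2K(X)^2}4+O(\sigma^3)\Big).$$
*The radius from (a), with the largest permitted $k$, has the same expansion.*

An invariant model can thus be certified as if its noise level were $(1+\gamma)\sigma$. At inputs without symmetries, no certificate has a better second-order term.

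### 6.4 Rotation invariance in any dimension

For rotations, the curvature is explicit (proof in Appendix E).

**Corollary 1.** *Let $D\ge2$ and $SO(D)\subseteq\mathbb T\subseteq S(N)\times O(D)$.*

*(a) For every $X$, Theorem 2(a) holds with $k=\sqrt{D-1}/(\|X\|+2\sigma z)$.*

*(b) If $X$ has singular values $s_1,\dots,s_D>0$, then*
$$K(X)^2=\min_{\alpha\in\mathbb R^D,\ \|\alpha\|=1}\ \sum_{i<j}\left[\frac{2(\alpha_i^2+\alpha_j^2)}{s_i^2+s_j^2}-\frac{(s_i\alpha_i+s_j\alpha_j)^2}{(s_i^2+s_j^2)^2}\right].$$

For 3D point clouds, the optimal second-order gain is therefore determined by the least eigenvalue of a $3\times3$ matrix, for any number of points. The corresponding perturbation rescales the principal axes of the cloud. For $D=2$, the formula gives $K(X)=1/\|X\|$.

### 6.5 Limits of invariance-aware certification

Finally, we bound what invariance can achieve at any noise level (proof in Appendix F).

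**Theorem 3.** *Let $\mathbb T$ be any compact group of orthogonal maps.*

*(a) We have $r^*>\sigma z$ if and only if no nonzero vector is fixed by all of $\mathbb T$.*

*(b) If $X\ne0$ and $n=\dim\operatorname{span}(\mathbb TX)$, then $r^*\le\sigma z\,(1+n\sigma^2/\|X\|^2)$.*

Permutation invariance alone thus never enlarges the radius, whereas permutation and translation invariance together always do.

For $SO(D)$ and $O(D)$ we have $n\le D^2$. With Corollary 1, the relative gain for $\|X\|\ge\sigma$ is therefore $\Theta(\sigma^2/\|X\|^2)$, with constants depending only on $D\geq2$ and $p$. At the level of radii, this proves the observation of [1] that orbit-based certificates are nearly tight for small noise. For $D=3$, $\sigma=0.1$ and the average ModelNet40 norm $19.17$ reported there, the gain is below $0.025\%$.

## 7 Limitations and broader impact

For rotations with $D\ge3$, we obtain two-sided bounds and a sharp expansion, but no exact formula at a fixed noise level. Tightness refers to certificates that use only $X$, the group and one class probability. We have not optimized certificates that also use the runner-up class, and we report no experiments.

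**Broader impact.** Our radii can replace the orbit-based radius without further model evaluations. For rotation groups, substantial gains should be expected only when the noise is comparable to or larger than the norm of the input.

## 8 Conclusion

We have strengthened tight gray-box certification from individual perturbations to entire balls. For planar rotations, the joint optimization over classifier and perturbation has an exact solution. For general compact groups, the curvature forced by invariance yields a closed-form radius that is optimal to second order. An exact formula for $SO(3)$ remains open.

---

Except in Appendix D.3, we rescale to $\sigma=1$. Note that $K(X/\sigma)=\sigma K(X)$.

## A Proof of Proposition 1

Let $\bar\mu_X=\int\mu_{tX}\,d\eta(t)$. It agrees with $\mu_X$ on invariant sets, and its density with respect to $\mu_0$ is $e^{-\|X\|^2/2}\beta_X$. If $X'\in\mathbb TX$, then $\bar\mu_{X'}=\bar\mu_X$, and a suitable centered ball attains the value $p$.

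Otherwise, $\beta_{X'}/\beta_X$ is nonconstant. Indeed, a constant ratio would give $\bar\mu_{X'}=\bar\mu_X$. Dividing Fourier transforms by that of $\mu_0$ would then show that the uniform measures on the two orbits coincide.

The ratio is real analytic, so its level sets are null and the threshold $\kappa$ exists. By the Neyman–Pearson lemma, $C$ minimizes $\bar\mu_{X'}(C)$ among all sets with $\bar\mu_X(C)\ge p$. It is invariant, so it attains $\underline p(X')$. ∎

## B Proof of Lemma 1

We first prove three auxiliary lemmas. We then reduce the claim to two scalar variables and distinguish three cases.

### B.1 Auxiliary lemmas

For $y>0$, define
$$M=\mathcal I_1(y)/\mathcal I_0(y),\qquad w=yM,\qquad\epsilon=yM'/M,\qquad\delta=1-\epsilon.$$

**Lemma 3.**

1. *$M$ and $w$ increase, $\epsilon$ decreases, $0<\epsilon<1$, and $y^2=w(w+1+\epsilon)$.*
2. *If $\delta\le2/3$, then $w<2\delta+\frac52\delta^2$.*
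3. *The function $\tau=M^2(1+\epsilon)$ increases.*

*Proof.* $M$ and $M'$ are the mean and variance of $\cos\theta$ under the density proportional to $e^{y\cos\theta}$. Hence $M'>0$ and $\epsilon>0$. The Riccati equation $M'=1-M^2-M/y$ gives $y/M=w+1+\epsilon$, which is the identity in part 1. Writing a dot for $y\,d/dy$, we obtain
$$\dot w=w(1+\epsilon),\qquad-\dot\epsilon=u:=2\epsilon w+\epsilon^2-1.$$
From $M=y/2-y^3/16+y^5/96+O(y^7)$ we get
$$\delta=y^2/4-5y^4/96+O(y^6),\qquad w=2\delta+\tfrac23\delta^2+O(\delta^3).$$
We repeatedly use that an initially positive function cannot have a positive derivative at its first zero.

*Part 1.* The function $u=\dot\delta$ is positive for small $y$. At a zero, $\dot u=2\epsilon w(1+\epsilon)>0$. So $u>0$ everywhere, and $\epsilon$ decreases from $1$.

*Part 2.* The function $2\delta+\frac52\delta^2-w$ is positive for small $y$. At a zero, $u=\delta(2+2\delta-5\delta^2)$, and the dot derivative of the function is
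$$(2+5\delta)u-w(2-\delta)=\delta^2\big(11+\tfrac52\delta-25\delta^2\big).$$
This is positive for $0<\delta\le2/3$.

*Part 3.* We have $\dot\tau/\tau=2\epsilon-u/(1+\epsilon)=P/(1+\epsilon)$ with $P=(1+\epsilon)^2-2\epsilon w$. If $\epsilon\ge1/3$, part 2 gives $w<4\delta$, so $P>(1-3\epsilon)^2\ge0$. At a zero of $P$ with $\epsilon<1/3$, we have $u=2\epsilon(1+\epsilon)$ and $\dot P=(1+\epsilon)^2(1-3\epsilon)>0$. So $P>0$ everywhere. ∎

For $a>0$, abbreviate $F=F_a$, $J=J_a$ and $\nu=F'$. Define the increasing functions
$$A(\rho)=M(a\rho),\qquad R(\rho)=\rho A(\rho)-a=\partial_a\log\nu(\rho).$$
Since $(y\mathcal I_1)'=y\mathcal I_0$, we have
$$J=A\nu,\qquad J'=-R\nu,\qquad\partial_aF=-J.\tag{3}$$
Also, $J$ vanishes at $0$ and at $\infty$, so $R$ has mean zero under $\nu$.

**Lemma 4.** *If $a>0$ and $F_a(b)\ge1/2$, then $a^2-w\le\epsilon\delta$ at $y=ab$.*

*Proof.* Put $\lambda=a^2$. We first bound the median from below (see [17] for bounds of this kind). Along a curve $b^2=\ell(\lambda)$, equation (3) gives
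$$\frac{d}{d\lambda}F_a(b)=\frac{\nu(b)}{2b}\Big(\ell'(\lambda)-\frac w\lambda\Big).$$
On the curve $b^2=\lambda+1$, Lemma 3 gives $w(w+1)<y^2=\lambda(\lambda+1)$, so $w<\lambda$. Thus $F_a(b)$ strictly increases to its limit $1/2$.

On the curve $b^2=\frac23(\lambda+2)$, it gives $w(w+2)>y^2=\frac23\lambda(\lambda+2)$, so $w>\frac23\lambda$. Thus $F_a(b)$ decreases from $1-e^{-2/3}<1/2$.

Both curves lie below the median. The hypothesis therefore implies
$$w(w+1+\epsilon)>\max\{\lambda(\lambda+1),\ \tfrac23\lambda(\lambda+2)\}.$$
Suppose that $\lambda>w+d$, where $d=\epsilon\delta$. Substituting $w+d$ for $\lambda$ in the two inequalities gives
$$w(1-2\delta)>\delta(1+d),\qquad w^2+w(2-7\delta+4\delta^2)>2d^2+4d.$$
The first forces $\delta<1/2$. Inserting the bound on $w$ from Lemma 3 turns it into $1-\frac52\delta-4\delta^2>0$, so $\delta<0.3$.

In this range $2-7\delta+4\delta^2>0$, so we may insert the same bound into the second inequality. It becomes $\frac34\delta^2(19\delta^2+6\delta-4)>0$, which is false for $\delta<0.3$. ∎

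**Lemma 5.** *Let $\zeta$ be an integrable random variable and $G$ an independent standard normal. Let $\mathcal F$ be the class of convex Lipschitz functions, or the class of even ones. Suppose $\mathbf E[\zeta\psi'(\zeta)]\ge\mathbf E\psi''(\zeta)$ for all smooth $\psi\in\mathcal F$. Then*
$$\mathbf E\psi\big(\alpha\zeta+\sqrt{1-\alpha^2}\,G\big)\le\mathbf E\psi(\zeta)\qquad(\psi\in\mathcal F,\ 0\le\alpha\le1).$$

*Proof.* For $0<\alpha<1$, the function $\psi_\alpha(x)=\mathbf E\psi(\alpha x+\sqrt{1-\alpha^2}G)$ is a smooth member of $\mathcal F$ with bounded second derivative. Gaussian integration by parts gives $\alpha\,\partial_\alpha\psi_\alpha=x\psi_\alpha'-\psi_\alpha''$. Hence $\mathbf E\psi_\alpha(\zeta)$ is nondecreasing in $\alpha$. It is continuous on $[0,1]$. ∎

### B.2 Reduction to two variables

Identify $\mathbb R^{N\times2}$ with $\mathbb C^N$, so that rotations are multiplications by $e^{i\theta}$. The gradient vanishes at $X=0$ by symmetry. We may thus assume $a=\|X\|>0$ and $\nabla q\ne0$.

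By (2), $V=\nabla q/\|\nabla q\|$ is orthogonal to $iX$. Unitary maps commute with rotations and preserve the noise. So we may assume
$$X=ae_1,\qquad V=\alpha e_1+\bar\alpha e_2,\qquad\alpha\in[-1,1],\quad\bar\alpha=\sqrt{1-\alpha^2}.$$
If $N=1$, we first append a coordinate that $B$ ignores.

For $Z\sim\mu_X$, write $Z=e^{i\theta}(\rho,\tilde Z_2,\dots,\tilde Z_N)$ with $\rho=|Z_1|$. Then $\rho$ has density $\nu$ and $\mathbf E[e^{i\theta}\mid\rho]=A(\rho)$. The vector $\tilde Z$ is standard normal and independent of $(\rho,\theta)$. Since $1_B$ does not depend on $\theta$, equation (1) gives
$$\|\nabla q\|=\mathbf E[1_BS_\alpha],\qquad S_\alpha=\alpha R(\rho)+\bar\alpha A(\rho)G,\qquad G=\operatorname{Re}\tilde Z_2.$$

Choose $b$ with $F(b)=1-q\ge1/2$, and put $c=R(b)$. By (3), our goal is
$$\mathbf E[1_BS_\alpha]\le\mathbf E[1_{\rho>b}R]=J(b).\tag{4}$$
We use the weighted expectation $\tilde{\mathbf E}[\,\cdot\,]=\mathbf E[A(\rho)\,\cdot\,]$, under which $\rho$ has unnormalized density $J$. The variable $G$ remains independent and standard normal, and Lemma 5 is unaffected by normalization.

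### B.3 Case distinction

For $c\ge0$, we use
$$\mathbf E[1_BS_\alpha]\le cq+\mathbf E(S_\alpha-c)_+,\qquad J(b)=cq+\mathbf E(R-c)_+.$$
It then suffices to show
$$\mathbf E(S_\alpha-c)_+\le\mathbf E(R-c)_+.\tag{5}$$

**Case 1: $c\ge0$ and $\alpha\ge0$.** Let $\zeta=R/A=\rho-a/A$, so that $\zeta'\ge1$. For smooth convex Lipschitz $\psi$, equation (3) gives
$$\tilde{\mathbf E}[\zeta\psi'(\zeta)]=-\int J'\psi'(\zeta)\,d\rho=\int J\zeta'\psi''(\zeta)\,d\rho\ge\tilde{\mathbf E}\psi''(\zeta).$$
Put $m=\zeta(b)=c/A(b)$. Subadditivity of the positive part and Lemma 5 yield
$$\mathbf E(S_\alpha-c)_+=\tilde{\mathbf E}(\alpha\zeta+\bar\alpha G-c/A)_+\le\tilde{\mathbf E}(\zeta-m)_++\tilde{\mathbf E}(m-c/A)_+.$$
Both $\zeta-m$ and $m-c/A$ are nondecreasing and vanish at $b$. The right-hand side therefore equals $\tilde{\mathbf E}(\zeta-c/A)_+=\mathbf E(R-c)_+$, which proves (5).

**Case 2: $c\ge0$ and $\alpha<0$.** Let $U$ be independent and uniform on $[-1,1]$, and define
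$$\Lambda(\rho)=\Pr\big[\,|\alpha R|U+\bar\alpha AG>c\mid\rho\,\big].$$
Integrating the derivative of $x\mapsto\mathbf E_G(x+\bar\alpha AG-c)_+$ from $-|\alpha|R$ to $|\alpha|R$ gives
$$\mathbf E(S_{|\alpha|}-c)_+-\mathbf E(S_\alpha-c)_+=2|\alpha|\,\mathbf E[R\Lambda]=-2|\alpha|\int J'\Lambda\,d\rho.\tag{6}$$

The function $J$ increases to its maximum $J_{\max}$ at the zero of $R$ and then decreases. Each level $j\in(0,J_{\max})$ is thus attained at two points $\rho_-<\rho_+$, and (6) equals
$$2|\alpha|\int_0^{J_{\max}}\big(\Lambda(\rho_+)-\Lambda(\rho_-)\big)\,dj.$$

Clearly $A(\rho_+)\ge A(\rho_-)$. Next, $AR'=\tau(a\rho)$. By Lemma 3, this is an increasing function of $R$, which we denote by $\hat\tau(R)$. Since $d\log J/dR=-R/\hat\tau(R)$,
$$\int_0^{R(\rho_+)}\frac{s\,ds}{\hat\tau(s)}=\log\frac{J_{\max}}j=\int_0^{|R(\rho_-)|}\frac{s\,ds}{\hat\tau(-s)}.$$
The left integrand is the smaller one, so $R(\rho_+)\ge|R(\rho_-)|$.

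Finally, the probability that a shifted symmetric unimodal variable lies in $[-c,c]$ is nonincreasing in the size of the shift [18]. Conditioning on $U$, or on $G$, shows that
$$\Pr[xU+x'G>c]=\tfrac12\Pr[|xU+x'G|>c]$$
is nondecreasing in both $x\ge0$ and $x'\ge0$. Hence $\Lambda(\rho_+)\ge\Lambda(\rho_-)$. So (6) is nonnegative, and (5) follows from Case 1.

**Case 3: $c<0$.** Write $w_b,\epsilon_b,\delta_b$ for the values at $y=ab$. Note that $a(a+c)=w_b$. Let
$$\zeta=\frac{R-c}A=\rho-\frac{a+c}A,\qquad\text{so that}\qquad\zeta'=1+w_b\frac{\epsilon(a\rho)}{w(a\rho)}.$$
Then $\zeta(b)=0$ and $\zeta'\ge1$. By Lemma 3, $\zeta'\ge1+\epsilon_b$ on $(0,b]$.

Let $\psi$ be smooth, even, convex and Lipschitz. Since $\psi'(0)=0$, Tonelli's theorem on each side of $b$ gives
$$\tilde{\mathbf E}[\zeta\psi'(\zeta)]=\int(R-c)\,\nu\,\psi'(\zeta)\,d\rho=\int L\,\zeta'\psi''(\zeta)\,d\rho,\qquad L=\begin{cases}J+|c|(1-F),&\rho>b,\\ J-|c|F,&\rho<b.\end{cases}$$
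To apply Lemma 5, we show that $L\zeta'\ge J$. This is clear for $\rho>b$.

For $\rho<b$, observe that $J(x)/F(x)=\mathbf E[-R(\rho)\mid\rho\le x]$ decreases in $x$. Given $\rho\le b$, the variable $a\rho$ has density proportional to $s\,\mathcal I_0(s)e^{-s^2/(2a^2)}$ on $[0,y]$. Dropping the decreasing exponential factor increases the mean of the increasing function $w$. Thus
$$\mathbf E[w(a\rho)\mid\rho\le b]\le\frac{\int_0^ys^2\mathcal I_1(s)\,ds}{\int_0^ys\,\mathcal I_0(s)\,ds}=\frac{y\,\mathcal I_2(y)}{\mathcal I_1(y)}=\frac y{M(y)}-2=w_b-\delta_b.$$
It follows that $aJ/F\ge a^2-w_b+\delta_b=a|c|+\delta_b$ on $(0,b]$. Lemma 4 states that $a|c|\le\epsilon_b\delta_b$. Therefore
$$\frac LJ=1-\frac{|c|F}J\ge\frac{\delta_b}{a|c|+\delta_b}\ge\frac1{1+\epsilon_b}\ge\frac1{\zeta'}.$$

Lemma 5 with $\psi=|\cdot|$ and the symmetry of $G$ now give, for every $\alpha\in[-1,1]$,
$$\mathbf E|S_\alpha-\alpha c|=\tilde{\mathbf E}\big||\alpha|\zeta+\bar\alpha G\big|\le\tilde{\mathbf E}|\zeta|=\mathbf E|R-c|.$$
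Since $\mathbf ES_\alpha=\mathbf ER=0$ and $c(q-\frac12)\ge0$, we conclude that
$$\begin{aligned}\mathbf E[1_BS_\alpha]&=\mathbf E\big[(1_B-\tfrac12)(S_\alpha-\alpha c)\big]+\alpha c(q-\tfrac12)\\&\le\tfrac12\mathbf E|R-c|+c(q-\tfrac12)=\mathbf E[1_{\rho>b}R].\end{aligned}$$
This proves (4) in all cases. ∎

## C Proof of Theorem 1

By (3), $F_x(b)$ strictly decreases to $0$ as $x$ grows. So $a^*>a$ is well defined.

**Monotonicity of the gradient bound.** Fix $q$ and let $\rho(x)=F_x^{-1}(1-q)$. By (3), $\rho'=M$, where all Bessel ratios are evaluated at $x\rho$. Using $\mathcal I_1'=\mathcal I_0-\mathcal I_1/y$, we get
$$\frac d{dx}\log\mathcal J(x,q)=\Big(-x+\frac\rho M-\frac1x\Big)+M\Big(\frac xM-\rho\Big)=\frac\epsilon x>0.$$
Thus $\mathcal J(x,q)$ increases in $x$.

**Lower bound.** Let $C$ be invariant with $\mu_X(C)\ge p$. We may assume that its complement $B$ is not null. For a unit vector $V$, let $q(s)=\mu_{X+sV}(B)$. Define $b(s)$ by $F_{a+s}(b(s))=1-q(s)$. Then $b(0)\ge b$, and
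$$q'(s)=\mathcal J(a+s,q(s))-F'_{a+s}(b(s))\,b'(s).$$

Let $s_0\in(0,\infty]$ be the first time at which $q(s)=1/2$. Since $\|X+sV\|\le a+s$, Lemma 1 and monotonicity give $q'(s)\le\mathcal J(a+s,q(s))$ for $s\le s_0$. Hence $b'(s)\ge0$ there, and
$$\mu_{X+sV}(C)\ge F_{a+s}(b)\qquad(0\le s\le s_0).$$
In particular, $s_0\ge a^*-a$. So $\underline p(X')\ge F_{a+r}(b)$ whenever $\|X'-X\|\le r\le a^*-a$.

**Tightness.** The cylinder $\{|E^*Z|\le b\}$ is invariant. It has probability $F_a(b)=p$ under $\mu_X$ and $F_{a+r}(b)$ under $\mu_{X+rE}$. ∎

## D Proofs of Lemma 2 and Theorem 2

### D.1 Proof of Lemma 2

Assume $\nabla q\ne0$. Let $V=\nabla q/\|\nabla q\|$ and let $P$ be the orthogonal projection onto $V^\perp$. Define
$$H=P(\nabla^2q)P/\|\nabla q\|.$$
Both $\xi X$ and $\xi V$ are orthogonal to $V$. By (2), the pair $(V,H)$ is therefore admissible, so $\|H\|_F\ge k$.

Let $\hat H=H/\|H\|_F$, or $\hat H=0$ if $H=0$. Define
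$$G=\langle W,V\rangle,\qquad Q=\tfrac12\big(\langle W,\hat HW\rangle-\operatorname{tr}\hat H\big).$$
These variables are centered, and independent because $\hat HV=0$. By (1), $\mathbf E[1_BG]=\|\nabla q\|$ and $\mathbf E[1_BQ]=\frac12\|\nabla q\|\,\|H\|_F$. For $\ell\ge0$, it follows that
$$\|\nabla q\|(1+\ell k/2)\le\mathbf E[1_B(G+\ell Q)]\le xq+\mathbf E\,\Psi(\ell Q),\tag{7}$$
where $\Psi(v)=\mathbf E(G+v-x)_+$.

We have $\Psi(0)=\varphi(x)-xq$ and $\Psi''(v)=\varphi(x-v)\le\varphi(x)e^{xv}$. Integrating twice gives, for all real $v$,
$$\Psi(v)\le\Psi(0)+\Psi'(0)v+\varphi(x)\frac{e^{xv}-1-xv}{x^2}.$$
So the right-hand side of (7) is at most $\varphi(x)\big[1+(\mathbf Ee^{x\ell Q}-1)/x^2\big]$.

Since $\operatorname{tr}\hat H^j\le1$ for $j\ge2$, we have for $0\le s<1$ that
$$\mathbf Ee^{sQ}=\exp\Big(\sum_{j\ge2}\frac{s^j\operatorname{tr}\hat H^j}{2j}\Big)\le\Big(\frac{e^{-s}}{1-s}\Big)^{1/2}\le\Big(1+\frac{s^2}{2(1-s)}\Big)^{1/2}\le1+\frac{s^2}{4(1-s)}.$$
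Choose $\ell=k/(1+kx)$ and $s=x\ell$. Then $\ell/(1-s)=k$, and we obtain
$$\|\nabla q\|\le\varphi(x)\frac{1+\ell k/4}{1+\ell k/2}=\varphi(x)\Big(1+\frac{k^2}{4+4kx+k^2}\Big)^{-1}.\qquad∎$$

### D.2 Proof of Theorem 2(a)

Let $C$ be invariant with $p\le\mu_X(C)<1$; sets of full measure are trivial. For a unit vector $V$, set $x(s)=\Phi^{-1}(\mu_{X+sV}(C))$, so that $x(0)\ge z$.

Whenever $0<x(s)\le z$ and $0\le s\le2z$, Lemma 2 applied to the complement of $C$ gives $|x'(s)|\le1/(1+\gamma)$. Since $\gamma<1$, it follows that $x(s)\ge z-s/(1+\gamma)$ for $0\le s\le(1+\gamma)z$. ∎

### D.3 Proof of Theorem 2(b)

**A formula for the curvature.** By assumption, $\xi\mapsto\xi X$ is injective. Choose a basis $(\xi_i)$ of $\mathfrak t$ such that the vectors $\xi_iX$ are orthonormal. Let $\mathbb L=(\mathfrak tX)^\perp$.

For a unit vector $V\in\mathbb L$, admissibility prescribes every block of $H$ except the one on $\mathbb L\times\mathbb L$. The prescription is compatible with symmetry because
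$$\langle\xi_iX,\xi_jV\rangle-\langle\xi_jX,\xi_iV\rangle=\langle[\xi_i,\xi_j]X,V\rangle=0.$$
The norm is smallest when the free block vanishes. Thus
$$K(X)^2=\min_{V\in\mathbb L,\ \|V\|=1}\Big[2\sum_i\|\xi_iV\|^2-\sum_{i,j}\langle\xi_iX,\xi_jV\rangle^2\Big].\tag{8}$$

**Lower bound.** Injectivity persists near $X$, where the bases can be chosen smoothly. So $K^2$ is locally the least eigenvalue of a smooth symmetric matrix, and hence Lipschitz. The largest $k$ permitted in part (a) therefore satisfies $k^2=K(X)^2+O(\sigma)$. This gives $\gamma=\sigma^2K(X)^2/4+O(\sigma^3)$.

**Upper bound.** Let $V$ minimize (8) and write $K=K(X)$. By the tubular neighborhood theorem, $(t,v)\mapsto t(X+v)$ is a diffeomorphism from the product of $\mathbb T$ and a small ball in $\mathbb L$ onto an invariant open set $\mathbb U$. Define the smooth invariant function
$$\psi(t(X+v))=\langle v,V\rangle.$$
Its gradient at $X$ is $V$. Its Hessian $H$ at $X$ satisfies (2) and vanishes on $\mathbb L\times\mathbb L$. Hence $\|H\|_F=K$. Moreover $HV=0$, since also $\langle HV,\xi X\rangle=\langle V,\xi V\rangle=0$.

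Consider the invariant sets $C_b=\{Z\in\mathbb U:\psi(Z)\le\sigma b\}$. All estimates below are uniform in $b,r\in[0,z+1]$. Write $Z=X+\sigma(xV+Y)$ with $Y\perp V$. For small $\sigma$, the region $|x|,\|Y\|\le\sigma^{-1/4}$ lies in $\mathbb U$. On it,
$$\psi/\sigma=x+\tfrac\sigma2\langle Y,HY\rangle+O\big(\sigma^2(|x|+\|Y\|)^3\big),\qquad\partial_x(\psi/\sigma)=1+O(\sigma^{3/4}).$$
Within this region, $C_b$ is therefore a subgraph $\{x\le b-\Gamma(Y)\}$ with
$$\Gamma(Y)=\tfrac\sigma2\langle Y,HY\rangle+O\big(\sigma^2(1+\|Y\|)^3\big).$$
Set $\Gamma=0$ for $\|Y\|>\sigma^{-1/4}$.

Under $\mu_{X+\sigma rV}$, we have $x\sim\mathcal N(r,1)$, and $Y$ is independent and standard normal. The complement of the region has probability $O(\sigma^3)$. Furthermore,
$$\operatorname{Var}\Gamma=\sigma^2K^2/2+O(\sigma^3),\qquad\mathbf E|\Gamma-\mathbf E\Gamma|^3=O(\sigma^3).$$
Put $\bar b=b-\mathbf E\Gamma$, which does not depend on $r$. Taylor's theorem and $\Phi''(v)=-v\varphi(v)$ give
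$$\mu_{X+\sigma rV}(C_b)=\mathbf E\,\Phi(b-r-\Gamma)+O(\sigma^3)=\Phi\Big(\frac{\bar b-r}{1+\sigma^2K^2/4}\Big)+O(\sigma^3).\tag{9}$$

The function $\psi$ has no critical points, so $\mu_X(C_b)$ is continuous in $b$. For small $\sigma$, it is below $p$ at $b=0$ and above $p$ at $b=z+1$. Choose $b$ such that it equals $p$. Then (9) at $r=0$ shows that
$$\bar b=z(1+\sigma^2K^2/4)+O(\sigma^3).$$
For $r=\bar b+c\sigma^3$ with a sufficiently large constant $c$, the probability (9) is below $1/2$. Hence $r^*\le\sigma(\bar b+c\sigma^3)$, which matches the lower bound. ∎

## E Proof of Corollary 1

The Lie algebra is spanned by the maps $Z\mapsto Z\Omega_{ij}$ for $i<j$, where $\Omega_{ij}=E_{ij}-E_{ji}$ and $E_{ij}$ are matrix units. Multiplying $X$ by orthogonal matrices on either side leaves $K$ unchanged. We may thus assume that $X$ is diagonal with column norms $s_i\ge0$. The vectors $X\Omega_{ij}$ are then mutually orthogonal, with squared norms $n_{ij}=s_i^2+s_j^2\le\|X\|^2$.

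**Part (a).** Every admissible pair satisfies
$$\|X\|^2\|H\|_F^2\ge\sum_{i<j}\|H(X\Omega_{ij})\|^2=\sum_{i<j}\|V\Omega_{ij}\|^2=D-1.$$
So $K(X')\ge\sqrt{D-1}/\|X'\|$ for every input $X'$, which implies the claim.

**Part (b).** Formula (8) only requires injectivity of $\xi\mapsto\xi X$, so it applies. We have $V\in\mathbb L$ if and only if $\Sigma=X^TV$ is symmetric. If $v_i$ are the column norms of $V$, the quadratic form in (8) equals
$$\sum_{i<j}\Big[\frac{2(v_i^2+v_j^2)}{n_{ij}}-\frac{(\Sigma_{ii}+\Sigma_{jj})^2}{n_{ij}^2}-\sum_{l\ne i,j}\frac{2\Sigma_{ij}^2}{n_{il}n_{jl}}\Big].$$
It is block diagonal for the orthogonal decomposition of $\mathbb L$ into

- the diagonal matrices,
- the lines spanned by $E_{mj}$ with $m>D$,
- the lines spanned by $(s_jE_{ij}+s_iE_{ji})/\sqrt{n_{ij}}$ with $i<j\le D$.

We show that the first block contains a minimizer. The value at $E_{mj}$ is at least that at $E_{jj}$, because the column norms agree and $\Sigma=0$ at $E_{mj}$.

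A vector of the third type has the same column norms as $(s_iE_{ii}+s_jE_{jj})/\sqrt{n_{ij}}$. Its subtracted terms sum to
$$\frac1{n_{ij}}\sum_{l\ne i,j}\frac{2s_i^2s_j^2}{n_{il}n_{jl}}\le\frac1{n_{ij}}\sum_{l\ne i,j}\Big(\frac{s_i^4}{n_{il}^2}+\frac{s_j^4}{n_{jl}^2}\Big).$$
The terms on the right are among those subtracted for the diagonal matrix, whose value is therefore no larger.

Evaluating the form at $V=\operatorname{diag}(\alpha)$ gives the stated formula. ∎

## F Proof of Theorem 3

**Part (a).** The black-box certificate gives $r^*\ge\sigma z$. If a unit vector $V$ is fixed by $\mathbb T$, the half-space $\{\langle Z-X,V\rangle\le z\}$ is invariant, and equality holds.

Conversely, suppose equality holds. By (1), $\underline p$ is an infimum of uniformly Lipschitz functions and hence continuous. So some $X'$ at distance $z$ has $\underline p(X')=1/2$. By Proposition 1, an invariant set attains this value.

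This set achieves equality in the black-box certificate. It is therefore a half-space with normal $X'-X$, up to a null set. Invariance forces every $t\in\mathbb T$ to fix $X'-X\neq0$.

**Part (b).** Let $a=\|X\|$, and let $P$ be the orthogonal projection onto $\operatorname{span}(\mathbb TX)$. The function $\|PZ\|$ is invariant. Let $m(x)$ be its median under $\mu_{xX/a}$. Since $\|PZ\|\ge\langle Z,X/a\rangle$, we have $m(x)\ge x$.

Differentiating the equation for the median with the divergence theorem gives $m'(x)=M_n(x\,m(x))$. Here $M_n=\mathcal I_{n/2}/\mathcal I_{n/2-1}\in(0,1)$ is the mean cosine under the von Mises–Fisher distribution. The Bessel recurrence gives
$$1/M_n(y)=n/y+M_{n+2}(y)\le n/y+1.$$
Hence $m'(x)\ge(1+n/a^2)^{-1}$ for $x\ge a$.

By Gaussian isoperimetry [19], the $z$-neighborhood of a set of probability $1/2$ has probability at least $\Phi(z)=p$. So the invariant set $C=\{\|PZ\|\le m(a)+z\}$ satisfies $\mu_X(C)\ge p$.

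For $r=z(1+n/a^2)$, we have $m(a+r)\ge m(a)+z$. Thus $\mu_{X+rX/a}(C)\le1/2$, and $r^*\le r$. ∎
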